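# An Interpolation Proof of the Decay Rate for the Fourier-filtered Boundary-damped Wave Equation with Gain at Most the Wave Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Finite Difference and Finite Element models of the boundary-damped wave equation lose their exponential decay rate as the mesh is refined. Özer and Emran stated an explicit rate that survives when the high-frequency modes of the closed-loop system are filtered out. Their argument uses Lyapunov functionals, discrete multipliers and eigenvalue asymptotics. In this paper their estimate is derived instead from one interpolation formula and von Neumann's inequality. The proof covers both schemes, every uniform mesh with at least two cells, every filtering parameter in $(0,1)$, and every feedback gain $0<\xi\le c$, where $c$ is the wave speed. Their constants are recovered and improved, and the energy is shown to decay at the rate of the slowest retained mode after a mesh-independent delay. Gains $\xi>c$ are not treated.

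## 1. Introduction

A string of length $L$ and wave speed $c$, fixed at $x=0$ and damped at $x=L$ with gain $\xi$, obeys

$$
\ddot v-c^2v_{xx}=0,\qquad v(0,t)=0,\qquad c^2v_x(L,t)=-\xi\dot v(L,t).\tag{1}
$$

Its energy is $E=\frac12\int_0^L(|\dot v|^2+c^2|v_x|^2)\,dx$. For $0<\xi<c$, d'Alembert's formula gives

$$
E(t)\le e^{-\sigma(t-2L/c)}E(0),\qquad \sigma=\frac cL\ln\frac{c+\xi}{c-\xi},\tag{2}
$$

and $-\sigma/2$ is the real part of every eigenvalue.

Banks, Ito and Wang [2] observed that Finite Differences (FD) and Finite Elements (FEM) do not preserve this decay uniformly in the mesh size $h$. Peichl and Wang [12] confirmed it by locating the eigenvalues. Infante and Zuazua [6] recovered uniform observability of the undamped models by Fourier filtering, and filtering was applied to FD stabilization in [4]. Other remedies add numerical viscosity [13] or change the scheme [3, 9]. Aydın [1] recently characterized which schemes in a large class are uniformly observable without any remedy.

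The closest work is that of Özer and Emran [11], who filter the damped system itself. Their main result [11, Theorems 7 and 8, Section 5] is the estimate

$$
E_h(t)\le\frac{c+\delta L}{c-\delta L}\,e^{-\delta\left(1-\frac{L\delta}{c}\right)(1-\Gamma)t}E_h(0),\qquad 0<\delta<\delta_*,\tag{3}
$$

for the discrete energy on a mesh with $N+1$ cells, where

$$
\delta_*^{FD}=\frac{2\xi c^2}{L\left[c^2\left(1+\frac1{2N+2}\right)+\xi^2\right]},\qquad
\delta_*^{FEM}=\frac{2\xi c^2}{L(c^2+\xi^2)}.\tag{4}
$$

Here $\Gamma=\kappa/(4c^2)$ for FD and $\Gamma=\kappa/(12c^2)$ for FEM, and $\kappa$ is the largest value of $h^2|\lambda|^2$ over the eigenvalues that are kept.

Their argument builds a Lyapunov functional for each scheme and differentiates it by discrete multiplier identities. It estimates $\kappa$ through the large-$N$ root localization of [12]. It also bounds a higher-order energy by $\kappa h^{-2}E_h$, a step that fails because the damped system is not normal (see the Remark in Section 4).

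In this paper, (3) is proved without these tools. The idea is to construct a small analytic function on a half-plane that agrees with $e^{t\lambda}$ at the retained eigenvalues. Von Neumann's inequality then bounds the filtered solutions. The function is a weighted average of the prescribed values, multiplied by a Blaschke product that removes its poles. No eigenvalue has to be located, and the two schemes are treated separately in only one estimate.

Throughout, $0<\xi\le c$. This is the range in which [11] works: its continuous theorem and its spectral analysis of both schemes assume $\xi<c$, and its maximal rate is taken at $\xi=c$. Theorems 7 and 8 there do not repeat this assumption, and nothing is claimed here for $\xi>c$.

## 2. Semi-discretizations of (1) in Space

Let $N\ge1$, $n=N+1$ and $h=L/n$. Write $v=(v_1,\dots,v_n)^{\rm T}$ for the nodal values and $e_n$ for the last coordinate vector. Let $A$ be the $n\times n$ matrix ${\rm tridiag}(-1,2,-1)$ with its last diagonal entry replaced by $1$. Both models and their energies have the form

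$$
M\ddot v+\frac{c^2}{h^2}Av+\frac\xi h\dot v_ne_n=0,\qquad
E_h=\frac h2\Big(\dot v^*M\dot v+\frac{c^2}{h^2}v^*Av\Big).\tag{5}
$$

For FD, $M=I$. For FEM, $M=\frac16{\rm tridiag}(1,4,1)$ with its last diagonal entry replaced by $\frac13$. These are the models (38) and (52) of [11], after correcting a misprinted sign in (52) and starting the sum in the energy (21) there at $j=0$.

To treat the two together, write

$$
M=I-\beta A-\left(\tfrac12-m\right)e_ne_n^{\rm T},\qquad \Omega^{-2}=\tfrac14-\beta,
$$

where $(\beta,m,\Omega)=(0,\frac12,2)$ for FD and $(\beta,m,\Omega)=(\frac16,0,\sqrt{12})$ for FEM.

Let $\mathcal A$ be the system matrix of (5), acting on $(v,\dot v)\in\mathbb C^{2n}$ with the norm $E_h^{1/2}$. It is dissipative, since multiplying (5) by $h\dot v^*$ and taking real parts gives

$$
\dot E_h=-\xi|\dot v_n|^2.\tag{6}
$$

For $0<\Gamma<1$, call an eigenvalue $\lambda$ of $\mathcal A$ *retained* if $h^2|\lambda|^2\le\Gamma\Omega^2c^2$. The filtered space $\mathcal C_h(\Gamma)$ is the sum of the generalized eigenspaces of the retained eigenvalues.

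In the lemmas and proofs, time is measured in units of $h/c$ and the gain in units of $c$. Thus

$$
c=h=1,\qquad L=n\ge2,\qquad 0<\xi\le1,\qquad \delta_*=\frac{2\xi}{n(1+\xi^2)+m}.
$$

## 3. Estimates at the Eigenvalues

Each $s$ in $\mathbb H=\{{\rm Re}\,s>0\}$ has a unique representation $s=\Omega\sinh\mu$ with $\mu=\alpha+i\phi$, $\alpha>0$ and $|\phi|<\pi/2$. Put

$$
Z=\cosh\mu=\sqrt{1+s^2/\Omega^2},\qquad S=\sinh\alpha,\qquad k=\cos\phi .
$$

Then

$$
\begin{gathered}
{\rm Re}\,s=\Omega Sk,\qquad {\rm Re}\,Z=k\cosh\alpha,\qquad {\rm Re}(s\bar Z)=\Omega S\cosh\alpha,\\
|Z|^2=k^2+S^2,\qquad 1-|s|^2/\Omega^2=k^2-S^2.
\end{gathered}\tag{7}
$$

Define

$$
w=\frac{2Z-s}{2Z+s},\qquad X=ms+Z\,\frac{1+w^{2n}}{1-w^{2n}}.
$$

Since ${\rm Re}(s\bar Z)>0$, we have $|w|<1$, and both functions are analytic on $\mathbb H$.

Write $w=e^{-\theta}$ and $\tau={\rm Re}\,\theta>0$, so that $X=ms+Z\coth n\theta$. This excludes only the point $s=\sqrt6$ for FEM, where $w=0$. Identities between analytic functions extend to that point by continuity. From $Z^2-s^2/4=1-\beta s^2$ we get

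$$
\begin{gathered}
\tanh\frac\theta2=\frac s{2Z},\qquad \cosh\theta-1=\frac{s^2/2}{1-\beta s^2},\qquad \sinh\theta=\frac{sZ}{1-\beta s^2},\\
Z\theta'=\frac1{1-\beta s^2}=1-2\beta+2\beta\cosh\theta,
\end{gathered}\tag{8}
$$

where a prime denotes $d/ds$.

**Lemma 1.** *Let $-s_1,\dots,-s_{2n}$ be the eigenvalues of $\mathcal A$, with multiplicity. The $s_j$ lie in $\mathbb H$ and are not real. They are the roots of $X(s)=\xi$, with the same multiplicities, and*

$$
\prod_{j=1}^{2n}\frac{s-s_j}{s+\bar s_j}=\frac{X(s)-\xi}{X(s)+\xi}.\tag{9}
$$

**Proof.** By (6), ${\rm Re}\,s_j\ge0$, and $s_j\ne0$ because $A$ is invertible. A solution $e^{i\omega t}u$ with real $\omega\neq0$ has constant energy, so $u_n=0$ and $(A-\omega^2M)u=0$. This matrix is tridiagonal with nonzero off-diagonal entries, which forces $u=0$. Hence $s_j\in\mathbb H$.

Now use the standard ansatz $u_l=\sinh l\theta$, as in [11, 12]. It satisfies $Au=(2-2\cosh\theta)u+(u_{n+1}-u_n)e_n$. By (8),

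$$
(s^2M+A)u=(ms^2\sinh n\theta+sZ\cosh n\theta)\,e_n=sXu_ne_n .
$$

The determinant $D(s)=\det(s^2M+A)$ has no zeros in $\mathbb H$. The rank-one determinant formula therefore gives

$$
p(\pm s):=\det\left(s^2M+A\mp\xi s\,e_ne_n^{\rm T}\right)=D(s)\left(1\mp\xi/X(s)\right).
$$

The real polynomial $p$ has the roots $s_j$, which proves (9) and the claim on multiplicities. Finally, for real $s>0$ the number $w$ is real, so $X\ge Z>1\ge\xi$. $\square$

For $s\in\mathbb H$ with $|s|<\Omega$, that is, with $S<k$, set

$$
b=\frac{{\rm Re}\,s}{1-|s|^2/\Omega^2}=\frac{\Omega Sk}{k^2-S^2}\ \ge\ \frac{\Omega S}{k}.\tag{10}
$$

**Lemma 2.** *If $s=s_j$ and $|s|<\Omega$, then $2b\ge\delta_*$.*

**Proof.** We have $\tanh(2\,{\rm Re}\,\zeta)=2\,{\rm Re}\,Y/(1+|Y|^2)$ both for $Y=\tanh\zeta$ and for $Y=\coth\zeta$. Put $J=|Z|^2+|s|^2/4\ge1$. Then (8) and $\coth n\theta=(\xi-ms)/Z$ give

$$
\tanh\tau=\frac{{\rm Re}(s\bar Z)}{J},\qquad
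\tanh2n\tau=\frac{2\xi\,{\rm Re}\,Z-2m\,{\rm Re}(s\bar Z)}{|Z|^2+|\xi-ms|^2}.\tag{11}
$$

The last denominator is at most $J+\xi^2\le(1+\xi^2)J$, and $\tanh2n\tau\le2n\tanh\tau$. Hence

$$
\xi\,{\rm Re}\,Z\le\left[n(1+\xi^2)+m\right]{\rm Re}(s\bar Z).
$$

By (7), this says $\delta_*\le2\Omega S/k$. Now apply (10). $\square$

The interpolation formula of Section 4 needs a bounded function that vanishes wherever $X'$ does. Introduce

$$
q(w)=n(1-2\beta+2\beta w)+\Big(\frac m2-\frac1{\Omega^2}\,\frac{1-w}{1+w}\Big)(1-w^{2n}),\qquad K(w)=\frac{q(w)+q(1/w)}2 .
$$

Since $1+w$ divides $1-w^{2n}$, $q$ is a real polynomial of degree $2n$. Explicitly,

$$
q^{FD}=n+\frac w2\cdot\frac{1-w^{2n}}{1+w},\qquad
q^{FEM}=\frac n3(2+w)-\frac{1-w}{12}\cdot\frac{1-w^{2n}}{1+w}.
$$

For $|w|<1$ the quotient $(1-w^{2n})/(1+w)$ has modulus less than $2n$, so ${\rm Re}\,q>0$ there.

**Lemma 3.** *There is an analytic function $\eta$ on $\mathbb H$ such that $|\eta|\le1$, $\eta/X'$ is analytic, and, wherever $w\neq0$,*

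$$
|\eta(s)|\ge e^{-2n\tau}\,\frac{|K(w)|}{{\rm Re}\,q(w)}.\tag{12}
$$

**Proof.** Differentiate $X$, using (8) and $Z'=2\Omega^{-2}\tanh(\theta/2)$:

$$
-X'\sinh^2n\theta=n(1-2\beta+2\beta\cosh\theta)-m\sinh^2n\theta-\Omega^{-2}\tanh\tfrac\theta2\,\sinh2n\theta=K(w).
$$

So the polynomial $Q(w)=w^{2n}K(w)$ equals $-\frac14(1-w^{2n})^2X'$. Let

$$
B(w)=\prod_\zeta\frac{w-\zeta}{1-\bar\zeta w},\qquad \eta(s)=B(w(s)),
$$

where $\zeta$ runs over the zeros of $Q$ in the open unit disc, with multiplicity. Then $|\eta|\le1$ and $\eta/X'$ is analytic.

On the unit circle, $K={\rm Re}\,q\ge0$, so $|Q/B|={\rm Re}\,q$ there. The function $|Q/B|$ is subharmonic and ${\rm Re}\,q$ is harmonic. Hence $|Q/B|\le{\rm Re}\,q$ in the disc, which is (12). $\square$

It remains to evaluate (12) at an eigenvalue.

### 3.1. Finite Differences with $0<\xi\le c$

**Lemma 4.** *For FD, if $s=s_j$ and $|s|<2$, then $|\eta(s)|\ge e^{-2nb}$.*

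**Proof.** Put $z=e^\mu=Z+s/2$. Then $w=z^{-2}$, so $\tau=2\alpha\le2S\le b$. The equation $X=\xi$ reads $w^{2n}=(\xi-z)/(\xi+1/z)$, and substitution gives

$$
q(1/w)=n+\frac1{2(1-\xi/z)},\qquad q(w)=n+\frac1{2(1+\xi z)}.
$$

Compare the real parts by means of

$$
2\,{\rm Re}\,\frac1{1-\zeta}-1=\frac{1-|\zeta|^2}{|1-\zeta|^2}.
$$

We have $|z|>1\ge\xi$ and ${\rm Re}\,z>0$. So at $\zeta=\xi/z$ the numerator is positive and larger than at $\zeta=-\xi z$, while the denominator is smaller. Thus ${\rm Re}\,K(w)\ge{\rm Re}\,q(w)$, and (12) gives the claim. $\square$

### 3.2. Finite Elements with $0<\xi\le c$

**Lemma 5.** *For FEM, if $s=s_j$ and $|s|<\sqrt{12}$, then $|\eta(s)|\ge e^{-2nb}$.*

**Proof.** *Step 1: two rough bounds.* We show that

$$
n\tau S\le1,\qquad U:=\cosh2\alpha=1+2S^2<2.\tag{13}
$$

The equation $X=\xi$ gives $\xi^2=(\xi^2-Z^2)\cosh^2n\theta$. Writing $\xi=\cos\phi_0$, we have

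$$
|Z^2-\xi^2|=|\sinh(\mu+i\phi_0)\sinh(\mu-i\phi_0)|\ge S^2 .
$$

Since $|\cosh n\theta|\ge n\tau$, the first bound follows. Next, (7) and (11) give

$$
\tanh\tau=\frac{\sqrt{3(U^2-1)}}{3-2k^2+4S^2}.\tag{14}
$$

The denominator is less than $U+2$ because $S<k$. If $U\ge2$, the numerator is at least $3U/2$. Then $\tau>3/4$ and $S\ge1/\sqrt2$, which contradicts $n\tau S\le1$.

*Step 2: evaluation of (12).* Substituting $w^{2n}=(\xi-Z)/(\xi+Z)$ gives

$$
q(w)=\frac n3(2+w)-\frac{s}{12(Z+\xi)},\qquad
K(w)=\frac n3(2+\cosh\theta)+\frac{\xi}{s+12(1-\xi^2)/s}.
$$

The last fraction in each formula has positive real part. By (8),

$$
2+\cosh\theta=\frac3{2-\cosh2\mu},\qquad \sinh\theta=\frac{\sqrt3\sinh2\mu}{2-\cosh2\mu},
$$

and the first of these has positive real part since $U<2$. Using $w=\cosh\theta-\sinh\theta$, we obtain

$$
\frac{{\rm Re}\,q(w)}{|K(w)|}\le\frac{2+{\rm Re}\,w}{2+{\rm Re}\cosh\theta}=1+\varepsilon,\qquad
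\varepsilon=\frac{\sinh2\alpha}{\sqrt3}\cdot\frac{U-2\cos2\phi}{2-U\cos2\phi}.
$$

As $1+\varepsilon\le e^\varepsilon$, it suffices by (12) to prove

$$
2n\tau+\varepsilon\le2nb.\tag{15}
$$

*Step 3: proof of (15).* Put $r=\sqrt{12}\,S/(1-S^2)$, so that $r\le kb$ by (10). The second factor in $\varepsilon$ is at most $1$, because its denominator exceeds its numerator by $(2-U)(1+\cos2\phi)$. Hence $\varepsilon\le\sinh(2\alpha)/\sqrt3\le r/3$.

If $S^2>1/5$, then (13) gives $2n\tau\le2/S<10S<3r$. So $2n\tau+\varepsilon<4r\le2nb$.

Let $S^2\le1/5$. By (14), for fixed $S$ the value of $\tau$ is largest at $k=1$, where $s$ is real. Integrating $\theta'$ from (8) along the real axis gives

$$
\tau\le\int_0^S\frac{\sqrt{12}\,dy}{(1-2y^2)\sqrt{1+y^2}}\le\int_0^S\frac{\sqrt{12}\,(1+y^2)}{(1-y^2)^2}\,dy=r,
$$

since $(1-y^2)^2\le(1-2y^2)(1+y^2)$ for $y^2\le1/3$. This proves (15) if $\varepsilon\le0$. If $\varepsilon>0$, then $4k^2-2<U\le7/5$, so $k<12/13$. Because $n\ge2$,

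$$
2n\tau+\varepsilon\le\left(2n+\tfrac13\right)\tfrac{12}{13}\,b\le2nb.\qquad\square
$$

## 4. Exponential Stability Uniformly in $h$

The next lemma is a linear interpolation formula in the tradition of P. Beurling and P. Jones; see [10]. Averaging over a fibre and then removing the poles at the critical points is a device known from Forelli's projection [5, 7]. No novelty is claimed for it.

**Lemma 6.** *For any function $\gamma$ on the set $\{s_1,\dots,s_{2n}\}$, there is an analytic function $g$ on $\mathbb H$ with $|g|\le\max|\gamma|$ and $g(s_j)=\eta(s_j)\gamma(s_j)$ for all $j$.*

**Proof.** Define

$$
P_j(s)=\frac1{s+\bar s_j}-\frac1{s-s_j},\qquad R=\frac{\sum_j\gamma(s_j)P_j}{\sum_jP_j},\qquad g=\eta R .
$$

Comparing poles shows that $R(s_j)=\gamma(s_j)$. On the imaginary axis, $P_j=2\,{\rm Re}\,s_j/|s-s_j|^2>0$, so $R$ is a convex combination of the values of $\gamma$. Thus the rational function $R$ is bounded by $\max|\gamma|$ on the axis, and therefore also at infinity.

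The logarithmic derivative of (9) gives $\sum_jP_j=2\xi X'/(\xi^2-X^2)$. Hence

$$
g=\frac{\eta}{X'}\cdot\frac{\xi^2-X^2}{2\xi}\sum_j\gamma(s_j)P_j .
$$

This is analytic on $\mathbb H$ by Lemma 3 and $X(s_j)=\xi$. Since $|g|\le|R|$, the maximum principle gives $|g|\le\max|\gamma|$. $\square$

We use von Neumann's inequality [14] in its half-plane form. *If $\mathcal A$ is a dissipative operator on a finite-dimensional Hilbert space and $-\mathcal A$ has its spectrum in $\mathbb H$, then*

$$
\|g(-\mathcal A)\|\le\sup_{\mathbb H}|g|\tag{16}
$$

*for every bounded analytic function $g$ on $\mathbb H$.* This is the usual inequality for the contraction $(I+\mathcal A)(I-\mathcal A)^{-1}$.

**Theorem 1.** *Consider FD or FEM with $N\ge1$, $0<\xi\le c$ and $0<\Gamma<1$, and suppose that $\mathcal C_h(\Gamma)\neq\{0\}$. Put*

$$
T=\frac{2L}{c(1-\Gamma)},\qquad \sigma_\Gamma=2\min\{|{\rm Re}\,\lambda|:\ \lambda\text{ is retained}\}.
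$$

*Then $\sigma_\Gamma\ge\delta_*(1-\Gamma)$, and every solution with initial data in $\mathcal C_h(\Gamma)$ satisfies*

$$
E_h(t)\le e^{-\sigma(t-T)}E_h(0)\qquad\text{for all } t\ge0 \text{ and } 0\le\sigma\le\sigma_\Gamma.\tag{17}
$$

*In particular, (3) holds for every $0<\delta<\delta_*$.*

**Proof.** If $-s_j$ is retained, then ${\rm Re}\,s_j\ge(1-\Gamma)b$ by (10). Lemmas 2, 4 and 5 therefore give

$$
2\,{\rm Re}\,s_j\ge\delta_*(1-\Gamma),\qquad |\eta(s_j)|\ge e^{-T\,{\rm Re}\,s_j}.
$$

The first inequality is the bound on $\sigma_\Gamma$. The second shows that $\eta(s_j)\ne0$, and hence $X'(s_j)\ne0$. So the retained eigenvalues are simple, and their eigenvectors span $\mathcal C_h(\Gamma)$.

For $t\le T$, (17) follows from (6). For $t>T$, apply Lemma 6 with $\gamma(s_j)=e^{-ts_j}/\eta(s_j)$ if $-s_j$ is retained and $\gamma(s_j)=0$ otherwise. The resulting function satisfies

$$
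|g|\le e^{-\sigma(t-T)/2}\ \text{ on }\mathbb H,\qquad g(-\mathcal A)=e^{t\mathcal A}\ \text{ on }\mathcal C_h(\Gamma).
$$

Now (16) gives (17).

For $0<\delta\le\delta_*$, the choice $\sigma=\delta(1-\Gamma)$ yields

$$
E_h(t)\le e^{2\delta L/c}\,e^{-\delta(1-\Gamma)t}E_h(0).\tag{18}
$$

If $\delta<\delta_*$, then $d=\delta L/c<1$ and $e^{2d}\le(1+d)/(1-d)$. So (18) implies (3). $\square$

Theorem 1 also gives (3) for arbitrary initial data, with $\kappa$ taken over the whole spectrum, as in [11, Theorems 7 and 8]. Indeed, put $\Gamma=\kappa/(\Omega^2c^2)$. If $\Gamma<1$, then $\mathcal C_h(\Gamma)=\mathbb C^{2n}$. If $\Gamma\ge1$, then (3) follows from (6).

**Remark.** The proof of [11, Lemma 9] uses $h^2\tilde E_h\le\kappa E_h$ for FD, where the higher-order energy satisfies $\tilde E_h\ge\frac{c^2}{2h}\dot v^*A\dot v$. This inequality is false. In scaled units, let $\nu$ be the largest eigenvalue of $A$. Taking $v=0$ and $A\dot v=\nu\dot v$ gives $\tilde E_h\ge\nu E_h$.

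However, $\kappa<\nu$. For a mode $e^{\lambda t}u$ with $u^*u=1$, we have $\lambda^2+\xi|u_n|^2\lambda+u^*Au=0$. Since $\lambda$ is not real, $|\lambda|^2=u^*Au\le\nu$. Equality would give $Au=\nu u$, and (5) would then make $u$ a multiple of $e_n$, which is not an eigenvector of $A$. The proof of Theorem 1 uses no inequality of this kind.

## 5. Maximal Decay Rate under Direct Fourier Filtering

By (4), for both schemes and all $N\ge1$,

$$
\frac45\cdot\frac{2\xi c^2}{L(c^2+\xi^2)}\le\delta_*\le\frac cL .
$$

For fixed $\Gamma<1$ and $0<\xi\le c$, estimate (18) therefore gives exponential decay uniformly in $h$, with a prefactor of at most $e^2$.

In particular, the value $\delta=\xi c^2/[L(c^2+\xi^2)]$ chosen in [11, Section 5] is admissible on every mesh. At $\xi=c$ it turns (3) into the maximal-rate estimate of that paper,

$$
E_h(t)\le3\,e^{-\frac c{4L}(1-\Gamma)t}E_h(0).
$$

At the same gain, (18) with $\delta=\delta_*$ gives the larger rates

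$$
\sigma^{FD}=\frac{4N+4}{4N+5}\cdot\frac cL(1-\Gamma),\qquad \sigma^{FEM}=\frac cL(1-\Gamma).
$$

The rate $\sigma_\Gamma$ in (17) cannot be improved, because the slowest retained mode attains it.

## 6. Conclusions

For $0<\xi\le c$, the filtered FD and FEM models satisfy (17), the discrete counterpart of (2). After a delay independent of the mesh, the energy decays at the rate given by the spectrum. The estimate of Özer and Emran follows with all of its constants. The argument does not extend as it stands to $\xi>c$, where two real eigenvalues can merge.
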